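# Sharp Dimension Thresholds for Iterate Convergence of Oracle-Based Methods in Decentralized Convex Optimization without Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex consensus optimization in which each agent holds a private composite objective with compact domain and private conic constraints. Primal-dual methods have convergent iterates when Lagrange multipliers exist. We show that, under feasibility alone, no method that accesses the data through proximal maps and local evaluations can give this guarantee, even with randomization, exact arithmetic and unlimited communication. For every such method and every $\eta>0$, there is an instance on which the iterates converge to a solution with probability at most $\eta$. The instance can be placed in dimension 2 with private nonsmooth terms, in dimension 3 with a linear objective and one $C^\infty$ constraint, or in dimension 4 with a linear objective and private sets given by projections. Each dimension is the smallest possible for its class. In the same settings, no rate can be guaranteed for estimating the optimal value. Conversely, the existence of multipliers can be replaced by any prescribed decay rate of a penalty gap. The methods behind the positive results use exact arithmetic and are not claimed to be efficient.

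## 1. Introduction

In many networked systems, each agent knows only its own costs and operating limits, and the agents must nevertheless settle on one decision. With agents $\mathcal N=\{1,\dots,N\}$, a standard model is
$$
\varphi^*\triangleq\min_{x\in\mathbb R^n}\ \sum_{i\in\mathcal N}\varphi_i(x)\quad\text{s.t.}\quad -g_i(x)\in\mathcal K_i\quad\forall i\in\mathcal N,\qquad \varphi_i\triangleq\phi_i+f_i. \tag{1.1}
$$
Here $\phi_i$ is closed and convex, $f_i$ is smooth and convex, $\mathcal K_i$ is a closed convex cone, and $g_i$ is smooth and $\mathcal K_i$-convex. Decentralized methods keep local copies $\mathbf x=[x_i]_{i\in\mathcal N}$ and impose the consensus constraint $A\mathbf x=0$, where $A$ is the incidence operator of the network.

Building on [7, 8], Xu, Aybat and Gürbüzbalaban [14] propose two backtracking methods for (1.1). For D-APDB, they prove $\mathcal O(1/K)$ bounds on absolute suboptimality, infeasibility and consensus violation, and convergence of the iterates [14, Theorem 2.6]. The analysis uses multipliers $\theta^*$ for the conic constraints and $\lambda^*$ for the consensus constraint. For D-APDB0, which treats $g_i=0$, the same conclusions are stated with no hypothesis on multipliers [14, Theorem 2.7]. However, $\lambda^*$ need not exist when private domains merely touch, and an agent cannot rule this out from its own data. We ask whether some other method could deliver these conclusions without multipliers.

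Earlier work on this regime concerns particular methods. Ryu, Liu and Yin [11] show that, under strong duality, Douglas–Rachford splitting produces approximately feasible and approximately optimal points. They also show that if its two primal sequences converge to a common limit, then that limit is a solution. Andrews, Carpentier and Taylor [1] study augmented Lagrangian methods with diverging multipliers. Counterexamples to convergence are known for several classical schemes in the plane [4], and to strong convergence of Douglas–Rachford splitting in Hilbert space [6]. Such examples leave open whether regularization, restarts or a different method would repair the failure.

The closest lower bound we know is due to Zhang, Chen, Xu and Zhang [15]. They show that zero-respecting first-order methods cannot guarantee small absolute suboptimality in simple bilevel optimization within a given budget. Their dimension grows with the budget, so the result does not address the limit of a run on one fixed instance. The barriers in [2] concern computing a minimizer to a requested accuracy from inexact data, which is a more demanding task than converging to one.

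We prove that no method in a broad exact oracle model can guarantee convergent iterates, or any rate for absolute suboptimality, under feasibility alone. To our knowledge, this is the first result of this kind in fixed dimension. For iterate convergence, we determine exactly where the obstruction begins.

| Data (feasible, compact domains) | A method that always converges to a solution exists if and only if |
|---|---|
| General $\phi_i$ | $n=1$ |
| Indicator functions $\phi_i$, smooth $f_i$ and $g_i$ | $n\le 2$ |
| Indicator functions $\phi_i$, smooth $f_i$, no $g_i$ | $n\le 3$ |

In our planar instances, the proximal point method applied to $\sum_i\phi_i$ would converge. The obstruction therefore comes from the split of the data among the agents.

The proofs draw on several known ideas. We use a resisting oracle [10], and we hide a limit behind a slowly increasing sequence, as in [12]. Forcing oscillation by late changes to the input is a standard device for the solvability complexity index [3]. Our treatment of randomization is related to the interval-choice arguments of [5]. The positive results combine cutting planes [9] with Tikhonov regularization [13].

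**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $d_S$ for the distance to a set $S$, and $\operatorname{ri}S$ and $\operatorname{aff}S$ for its relative interior and affine hull. Two functions have the same *germ* at a point if they coincide near it.

## 2. Assumptions and the Main Results

### 2.1. Assumptions

**Assumption 1.** The network is connected and $N\ge2$. Each $\phi_i$ is proper, closed and convex, with compact domain contained in $[0,1]^n$. The functions $f_i$ and $g_i$ are differentiable on an open set containing $\operatorname{dom}\phi_i$, with Lipschitz derivatives on $\operatorname{dom}\phi_i$. Problem (1.1) has a feasible point with finite objective value.

The solution set $X^*$ is then nonempty, compact and convex. Let $\mathcal C_n$ be the class of all such instances in $\mathbb R^n$. Let $\mathcal S_n\subset\mathcal C_n$ consist of those in which every $\phi_i$ is an indicator function. Let $\mathcal P_n\subset\mathcal S_n$ consist of those in which also $g_i=0$ for all $i$.

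**Definition 2.1.** A *query* is a triple $(i,z,\tau)\in\mathcal N\times\mathbb R^n\times(0,\infty)$. Its answer consists of $p=\operatorname{prox}_{\tau\phi_i}(z)$ and the germs of $\phi_i,f_i,g_i$ at $z$ and at $p$.

A *deterministic method* knows the network, the cones and the class of the instance. In iteration $k$, it makes a finite positive number of queries. It then outputs a point $x^k\in\mathbb R^n$ and an estimate $\hat\varphi^k\in\mathbb R\cup\{+\infty\}$. All its decisions are arbitrary functions of the earlier answers.

A *randomized method* is a family of deterministic methods indexed by a random seed, whose queries and outputs on each instance are random variables. A run *solves* the instance if $x^k$ converges to a point of $X^*$.

Germs determine values, subdifferentials and all existing derivatives. All answers are pooled, so communication is unrestricted. The model includes D-APDB, D-APDB0, Douglas–Rachford splitting and consensus ADMM on the $\phi_i$. One may take $x^k$ to be any agent's iterate or ergodic average $\bar x_i^k$, and take $\hat\varphi^k=\sum_i\varphi_i(\bar x_i^k)$.

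**Definition 2.2.** For $B>0$, the *penalty gap* is $\Delta(B)\triangleq\varphi^*-\min_{\mathbf x}P_B(\mathbf x)\ge0$, where
$$
P_B(\mathbf x)\triangleq\sum_i\varphi_i(x_i)+B\Big(\sum_i d_{-\mathcal K_i}\big(g_i(x_i)\big)+\|A\mathbf x\|\Big).
$$

By compactness and lower semicontinuity, $\Delta(B)\to0$ as $B\to\infty$ on every instance. If $\theta^*$ and $\lambda^*$ exist, then $\Delta(B)=0$ for large $B$.

### 2.2. Main Results

**Theorem 2.3.** *Under Assumption 1, consider any one of the following classes:*

- **(a)** *$n=2$, and $f_i=0$, $g_i=0$ for all $i$;*
- **(b)** *$n=3$, every $\phi_i$ is the indicator of $[0,1]^3$, every $f_i$ is linear, and there is a single scalar $C^\infty$ convex constraint;*
- **(c)** *$n=4$, every $\phi_i$ is an indicator function, every $f_i$ is linear, and $g_i=0$.*

*For every randomized method for that class, the following hold.*

1. *For every $\eta>0$, there is an instance that the method solves with probability at most $\eta$.*
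2. *For every positive sequence $\rho_k\to0$, there is an instance on which $\limsup_k|\hat\varphi^k-\varphi^*|/\rho_k=\infty$ almost surely.*
3. *Suppose $d_{X^*}(x^k)\to0$ almost surely on every instance. Then there is an instance whose solution set is a segment of length one and on which, almost surely, every solution is a cluster point of $\{x^k\}$.*

The next theorem shows that these conclusions are sharp in three respects.

**Theorem 2.4.** *Under Assumption 1, the following are attained using only proximal maps, exact values and first derivatives.*

1. *For each of $\mathcal C_1$, $\mathcal S_2$ and $\mathcal P_3$, a deterministic method solves every instance.*
2. *Fix $n$ and a positive sequence $\omega_k\to0$. There is a deterministic method with $d_{X^*}(x^k)\to0$ on all of $\mathcal C_n$ that solves every instance with $\Delta(k)=\mathcal O(\omega_k)$. The implied constant need not be known.*
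3. *For every $n$, a randomized method solves each instance of $\mathcal C_n$ with positive probability, which depends on the instance.*

Both theorems are proved in Section 6. Part 3 of Theorem 2.4 shows that $\eta$ cannot be replaced by zero in Theorem 2.3.

**Corollary 2.5.** *A method that solves every instance almost surely exists for $\mathcal C_n$ if and only if $n=1$, for $\mathcal S_n$ if and only if $n\le2$, and for $\mathcal P_n$ if and only if $n\le3$.*

*Proof.* Existence follows from Theorem 2.4(1) and the inclusions $\mathcal P_n\subset\mathcal S_n\subset\mathcal C_n$. For nonexistence, append unused coordinates in $[0,1]$ to the instances of Theorem 2.3. Queries to an enlarged instance can be answered by queries to the original one. ∎

## 3. Motivation and Design of the Hard Instances

### 3.1. Preliminaries

We first describe a one-dimensional problem whose data are revealed gradually. A *code* is a sequence $\mathbf a=(a_j)_{j\ge0}$ of affine functions of one variable, with rational coefficients, such that $a_0=0$ and $a_j<1$ on $[0,1]$. A *prefix* is a finite initial segment of a code. Define
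$$
F_j\triangleq\max_{h\le j}a_h,\qquad F_{\mathbf a}\triangleq\sup_jF_j.
$$
The function $F_{\mathbf a}:[0,1]\to[0,1]$ is closed and convex. No prefix determines where it is minimized.

We embed this problem in a hyperplane $\{w=w^*\}$, where $w$ is the first coordinate. Queries off the hyperplane will reveal only a prefix of the code. To keep the hyperplane itself hidden, we describe $w^*\in(0,1)$ through the rational numbers
$$
l_j\triangleq4^{-j}\big(\lfloor4^jw^*\rfloor-1\big),\qquad r_j\triangleq l_j+3\cdot4^{-j}.
$$
They satisfy
$$
w^*-l_j,\ \ r_j-w^*\in[4^{-j},\,2\cdot4^{-j}]. \tag{3.1}
$$
We also set $l_\infty=r_\infty=w^*$.

### 3.2. From the abstract problem to three families

For each class in Theorem 2.3, we define instances $\mathcal I(w^*,\mathbf a,J)$ of *level* $J\in\{0,1,\dots,\infty\}$. Any unspecified $\phi_i$ is the indicator of the unit cube, and any unspecified $f_i$ or $g_i$ is zero. All cones are $\mathbb R_+$.

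**Family (a).** For $x=(w,u)\in[0,1]^2$, let
$$
\begin{aligned}
\phi_1(w,u)&=\sup_{j\le J}\big\{F_j(u)+2^j(l_j-w)\big\}&&\text{if }w\ge l_J,\\
\phi_2(w,u)&=\sup_{j\le J}\ 2^j(w-r_j)&&\text{if }w\le r_J,
\end{aligned}
$$
where $j$ ranges over nonnegative integers. Both functions are $+\infty$ elsewhere. They are closed and convex, and take values in $[-2,4]$ on their compact domains.

Let $J=\infty$. By (3.1), $\phi_1(w^*,u)=F_{\mathbf a}(u)$ and $\phi_2(w^*,u)=0$. Since $2^js+2^{-j}\ge2\sqrt s$, for small $s>0$ we have
$$
\phi_1(w^*+s,u)\le\phi_1(w^*,u)-2\sqrt s,\qquad \phi_2(w^*-s,u)\le-2\sqrt s. \tag{3.2}
$$
Hence neither function has a subgradient on the line $w=w^*$.

**Family (b).** Let $x=(w,u,t)$ and $f_1(x)=t$. Set $\chi(s)=\int_0^se^{-1/v}\,dv$ for $s>0$, and $\chi(s)=0$ otherwise. This function is convex and $C^\infty$, with $0\le\chi'\le1$.

Let $c_{j1},c_{j2},c_{j3}$ be the affine functions $l_j-w$, $w-r_j$ and $a_j(u)-t$, each divided by the sum of the absolute values of its coefficients. Then $|c_{jm}(x)|\le1+\|x\|$. Starting from $g^{(-1)}=0$, define
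$$
g^{(j)}\triangleq g^{(j-1)}+\varepsilon_j\sum_{m=1}^3\chi\big(c_{jm}-j\,g^{(j-1)}\big),\qquad j\ge0. \tag{3.3}
$$
Here $\varepsilon_j$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ satisfying two conditions:

- $3j\varepsilon_j\le1$;
- all partial derivatives of $g^{(j)}-g^{(j-1)}$ of orders $0,\dots,j+2$ are bounded in absolute value by $2^{-j}$ on $[-j-2,j+2]^3$.

The map $(y,c)\mapsto y+\varepsilon_j\sum_m\chi(c_m-jy)$ is convex, and it is nondecreasing in $y$ by the first condition. By induction, each $g^{(j)}$ is convex. By the second condition, $g^{(j)}$ increases to a nonnegative convex $C^\infty$ function $g^{(\infty)}$.

The level-$J$ instance has the constraint $g_1=g^{(J)}\le0$. From (3.3), $g^{(j)}(x)=0$ if and only if $g^{(j-1)}(x)=0$ and $c_{jm}(x)\le0$ for all $m$. Therefore,
$$
\{g^{(\infty)}=0\}=\{w=w^*,\ t\ge a_j(u)\ \forall j\}. \tag{3.4}
$$
The first and second partial derivatives are bounded by 2 on the cube at every level. Valid Lipschitz constants may thus be disclosed to the method.

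**Family (c).** Let $x=(w,u,t,y)$ and $f_1(x)=t$. Let $\phi_1$ and $\phi_2$ be the indicators of
$$
X_1=\{x\in[0,1]^4:\ g^{(J)}(w,u,t)\le y\},\qquad X_2=[0,1]^3\times\{0\}.
$$

**Lemma 3.1.** *In each family, all instances satisfy Assumption 1 and belong to the corresponding class. As $w^*$ and $\mathbf a$ vary, only countably many instances of finite level arise. At level $\infty$, we have $\varphi^*=\min F_{\mathbf a}$, and $X^*$ is a copy of $\arg\min F_{\mathbf a}$ parallel to the $u$-axis.*

*Proof.* The last assertion follows from the values of $\phi_1,\phi_2$ on $\{w=w^*\}$ in family (a), and from (3.4) in the other two. A point feasible at level $\infty$ is feasible at every level. An instance of finite level $J$ is determined by the rational data $(l_j,a_j)_{j\le J}$. ∎

## 4. Preliminary Technical Results

### 4.1. Information available to a method

Fix one of the three families. Call $\mathcal I(w^*,\mathbf b,J')$ a *$J$-neighbor* of $\mathcal I(w^*,\mathbf a,\infty)$ if $J\le J'\le\infty$ and $b_j=a_j$ for $j\le J$.

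**Lemma 4.1.** *Suppose the point $z$ of a query lies off $\{w=w^*\}$. For every code $\mathbf a$, there is a finite $J$ such that the query has the same answer on $\mathcal I(w^*,\mathbf a,\infty)$ and on all its $J$-neighbors.*

*Proof.* Let $p$ be the proximal point on $\mathcal I(w^*,\mathbf a,\infty)$. It suffices to show that, for large $J$, the queried agent's functions agree near $z$ and $p$ on all $J$-neighbors. Then $p$ remains a local, and hence the global, minimizer of the proximal problem. Only agents whose data depend on $w^*$ or $\mathbf a$ need attention.

*Family (a).* By (3.2), $p$ lies off the line. Choose $s>0$ so that $z$ and $p$ lie in $\{|w-w^*|>s\}$. Choose $J$ with $2^Js\ge3$ and $2\cdot4^{-J}<s$.

On $\{w<w^*-s\}$, every $J$-neighbor has $\phi_1=+\infty$. On the part of the square where $w>w^*+s$, each term of $\phi_1$ with $j>J$ is at most $1-2^js\le-2$. The term with $j=0$ is at least $-2$, so the later terms have no effect. The same argument, with the two sides exchanged, applies to $\phi_2$.

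*Family (b).* Consider any $\bar x$ with $g^{(\infty)}(\bar x)>0$. There are $J_0$, $\delta>0$ and a bounded neighborhood $U$ of $\bar x$ on which $g^{(J_0)}\ge\delta$. Choose $J\ge J_0$ with $J\delta\ge\sup_U(1+\|x\|)$. On every $J$-neighbor, all increments in (3.3) with $j>J$ vanish on $U$.

The point $p$ is the projection of $z$ onto the cube. Since $0<w^*<1$, it also lies off the hyperplane. By (3.4), the preceding argument applies at both $z$ and $p$.

*Family (c).* By the same argument, it suffices to show that $g^{(\infty)}$ is positive at the first three coordinates of $p$, the projection of $z$ onto $X_1$. Suppose it vanishes there. Then $p=(w^*,u,t,y)$ and $\nabla g^{(\infty)}(w^*,u,t)=0$. For small $|s|$, the set $X_1$ contains
$$
\big(w^*+s,\ u,\ t,\ \max\{y,g^{(\infty)}(w^*+s,u,t)\}\big)=p+se_1+o(|s|).
$$
The projection inequality, applied with both signs of $s$, gives $\langle z-p,e_1\rangle=0$. Thus $z$ lies on the hyperplane, a contradiction. ∎

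**Lemma 4.2.** *For every randomized method, there is $w^*\in(0,1)$ with the following property. Given a code $\mathbf a$, an integer $k$ and $\epsilon>0$, there is $J$ such that, whenever $b_j=a_j$ for $j\le J$, the first $k$ outputs on $\mathcal I(w^*,\mathbf a,\infty)$ and $\mathcal I(w^*,\mathbf b,\infty)$ coincide with probability at least $1-\epsilon$. Both runs use the same seed.*

*Proof.* For each finite-level instance and each $q$, the first coordinate of the $q$-th query point is a random variable. By Lemma 3.1, there are countably many such variables, and each has at most countably many atoms. Choose $w^*\in(0,1)$ outside all these atoms. Then, for almost every seed, no run on a finite-level instance ever queries a point of $\{w=w^*\}$.

Fix such a seed. We claim that for every $q$ there is $J$ such that the first $q$ queries and answers agree on $\mathcal I(w^*,\mathbf a,\infty)$ and all its $J$-neighbors. This is trivial for $q=0$. If it holds for $q$, the next query is the same on all these instances. One of them has finite level, so the query point lies off the hyperplane. Lemma 4.1 gives the claim for $q+1$.

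If the lemma failed, then for every $J$ some code $\mathbf b^J$ would agree with $\mathbf a$ through index $J$ and give different first $k$ outputs with probability greater than $\epsilon$. The first $k$ iterations on $\mathbf a$ use finitely many queries. By the claim, the indicator of disagreement tends to zero almost surely as $J\to\infty$. This contradicts dominated convergence. ∎

### 4.2. Lower models

Let $\Psi$ equal $\sum_i\varphi_i$ at points satisfying all conic constraints, and $+\infty$ elsewhere. For $h\ge1$, define the nested grids $Z_h=2^{-h}\mathbb Z^n\cap[-h,h]^n$, and write $p_i(z)=\operatorname{prox}_{\phi_i}(z)$. We build a model $\Psi_h$, equal to $+\infty$ outside the cube, from the points $p=p_i(z)$ with $z\in Z_h$:

- replace $\phi_i$ by the maximum of the cuts $\phi_i(p)+\langle z-p,x-p\rangle$;
- replace $f_i$ by the maximum of its linearizations at these points;
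- replace the $i$-th constraint by the constraints $-g_i(p)-\mathbf Jg_i(p)(x-p)\in\mathcal K_i$, where $\mathbf J$ denotes the Jacobian.

For the classes $\mathcal S_n$ and $\mathcal P_n$, we instead replace $\phi_i$ by the constraints $\langle z-p,x-p\rangle\le0$. Set $\underline v_h=\min\Psi_h$.

**Lemma 4.3.** *The closed convex functions $\Psi_h$ increase pointwise to $\Psi$, and $\underline v_h\uparrow\varphi^*$. For $\mathcal S_n$ and $\mathcal P_n$, the compact sets $\operatorname{dom}\Psi_h$ decrease to $\operatorname{dom}\Psi$.*

*Proof.* Convexity and $\mathcal K_i$-convexity give $\Psi_h\le\Psi$. The map $p_i$ and the Moreau envelope of $\phi_i$ are continuous, so $\phi_i(p_i(z))$ is continuous in $z$.

For each $y$, the function $\langle y,\cdot\rangle-\phi_i$ attains its maximum at some $p$, and $p=p_i(p+y)$. The corresponding cut is $\langle y,x\rangle-\phi_i^*(y)$. By biconjugacy and density of $\bigcup_hZ_h$, the supremum of all our cuts is $\phi_i$. In the indicator case, every point outside $\operatorname{dom}\phi_i$ is therefore eventually excluded.

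The range of $p_i$ contains $\operatorname{ri}\operatorname{dom}\phi_i$, so the sampled points are dense in $\operatorname{dom}\phi_i$. On that set, the linearizations recover $f_i$ and the conic constraint in the limit. This proves the assertions on $\Psi_h$ and its domain.

Finally, any cluster point $\bar x$ of minimizers of the $\Psi_h$ satisfies $\Psi_m(\bar x)\le\lim_h\underline v_h$ for all $m$. Hence $\varphi^*\le\lim_h\underline v_h\le\varphi^*$. ∎

**Lemma 4.4.** *Let $h_k\to\infty$ and $0<\delta_k\to0$, and set*
$$
x^k=\arg\min_x\big\{\Psi_{h_k}(x)+\sqrt{\delta_k}\,\|x\|^2\big\}. \tag{4.1}
$$
*Then $d_{X^*}(x^k)\to0$. If $X^*$ is a singleton or $\varphi^*-\underline v_{h_k}=\mathcal O(\delta_k)$, then $x^k$ converges to the least-norm solution $x^\circ$.*

*Proof.* Comparison with $x^\circ$ gives
$$
\Psi_{h_k}(x^k)+\sqrt{\delta_k}\|x^k\|^2\le\varphi^*+\sqrt{\delta_k}\|x^\circ\|^2.
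$$
Every cluster point $\bar x$ thus satisfies $\Psi_m(\bar x)\le\varphi^*$ for all $m$, so it is optimal. The same inequality gives
$$
\|x^k\|^2\le\|x^\circ\|^2+(\varphi^*-\underline v_{h_k})/\sqrt{\delta_k}.
$$
Under either additional hypothesis, $x^\circ$ is the only cluster point. ∎

## 5. Choice of the Instance Parameters

Fix a family, a randomized method and the value $w^*$ from Lemma 4.2. It remains to choose the code. Let $u^k(\mathbf a)$ be the $u$-coordinate of the $k$-th output on $\mathcal I(w^*,\mathbf a,\infty)$. Let $S(\mathbf a)$ be the event that the run solves this instance.

Different seeds may call for different treatment. Runs that keep following the current minimizer can be made to oscillate, while runs that settle can be defeated by moving the minimizer. We control the remaining freedom as follows.

**Definition 5.1.** Let $H:[0,1]\to(0,1]$ be a maximum of finitely many rational affine functions, whose minimizers form an interval of positive length. Let $\pi$ be a prefix whose members are strictly below $H$ on $[0,1]$. The *window* $W(\pi,H)$ is the set of codes that begin with $\pi$ and satisfy $a_j<H$ on $[0,1]$ for all $j$.

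A window is nonempty, since $\pi$ can be continued by zeros.

**Lemma 5.2.** *Let $W$ be a window, $D$ an event, and $\gamma,\epsilon>0$. Suppose $\mathbb P(S(\mathbf a)\setminus D)>\gamma$ for all $\mathbf a\in W$. Then there are a window $W'\subset W$ and an event $E$ disjoint from $D$ such that*
$$
\mathbb P(E)\ge\gamma,\qquad \mathbb P(E\cap S(\mathbf a))\le3\epsilon\quad\forall\,\mathbf a\in W'.
$$

*Proof.* Write $W=W(\pi,H)$ and $I=\arg\min H$. Choose $M\ge1/\epsilon$ disjoint closed subintervals $I_1,\dots,I_M$ of $I$, with rational endpoints and positive lengths. Choose $\delta>0$ so that their closed $2\delta$-neighborhoods are disjoint. For $k\le\ell\le\infty$, define
$$
T(\mathbf a;k,\ell)\triangleq\big\{|u^h(\mathbf a)-u^k(\mathbf a)|\le\delta\ \text{ for all integers }h\in[k,\ell]\big\}\setminus D.
$$

*Step 1: some runs settle throughout a smaller window.* We claim that there are $k$ and $W_1=W(\pi_1,H)\subset W$ with
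$$
m\triangleq\inf_{\mathbf a\in W_1}\mathbb P\big(T(\mathbf a;k,\infty)\big)\ge\gamma. \tag{5.1}
$$
Suppose not, and proceed as follows for $k=1,2,\dots$. In the current window, choose $\mathbf b$ with $\mathbb P(T(\mathbf b;k,\infty))<\gamma$. Choose a finite $\ell$ with $\mathbb P(T(\mathbf b;k,\ell))<\gamma$. By Lemma 4.2, we can strictly lengthen the current prefix along $\mathbf b$ so that this inequality holds for every continuation.

The limiting code $\mathbf a$ lies in $W$ and satisfies $\mathbb P(T(\mathbf a;k,\infty))<\gamma$ for every $k$. Convergent sequences are Cauchy, so
$$
S(\mathbf a)\setminus D\subset\liminf_kT(\mathbf a;k,\infty).
$$
Fatou's lemma gives $\mathbb P(S(\mathbf a)\setminus D)\le\gamma$, a contradiction.

*Step 2: nearly the same seeds settle on all continuations.* Choose $\mathbf b\in W_1$ and a finite $\ell$ such that $E\triangleq T(\mathbf b;k,\ell)$ satisfies $\mathbb P(E)\le m+\epsilon$. By (5.1), $\mathbb P(E)\ge\gamma$.

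Let $V(\mathbf a)$ be the event that the first $\ell$ outputs for $\mathbf a$ and $\mathbf b$ coincide. By Lemma 4.2, some prefix $\pi_2$ of $\mathbf b$ extending $\pi_1$ gives $\mathbb P(V(\mathbf a))\ge1-\epsilon$ for all $\mathbf a\in W(\pi_2,H)$. For such $\mathbf a$, the event
$$
E(\mathbf a)\triangleq T(\mathbf a;k,\infty)\cap V(\mathbf a)
$$
is contained in $E$ and has probability at least $m-\epsilon$. Hence
$$
\mathbb P\big(E\setminus E(\mathbf a)\big)\le2\epsilon. \tag{5.2}
$$

*Step 3: move the minimizers.* By disjointness, some $I'\in\{I_1,\dots,I_M\}$ satisfies
$$
\mathbb P\big(d_{I'}(u^k(\mathbf b))\le2\delta\big)\le\epsilon. \tag{5.3}
$$
Let $G$ be the maximum of the members of $\pi_2$. Put $c=\max_IG$ and $L=(\min H-c)/2>0$. The function $c+L\,d_{I'}$ is a maximum of three rational affine functions. Append them to $\pi_2$, obtaining a prefix $\pi'$ with maximum
$$
G'=\max\{G,\ c+L\,d_{I'}\}<H\quad\text{on }[0,1].
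$$
We have $\min G'=c$ and $\arg\min G'=I'$. Choose a rational $\kappa$ with $0<\kappa\le\min\{L\delta,\ \min(H-G')\}$, and set
$$
W'=W(\pi',G'+\kappa)\subset W(\pi_2,H).
$$

For $\mathbf a\in W'$, we have $G'\le F_{\mathbf a}\le G'+\kappa$. Every minimizer of $F_{\mathbf a}$ is therefore within $\delta$ of $I'$. On $E(\mathbf a)\cap S(\mathbf a)$, the limit of $u^h(\mathbf a)$ is such a minimizer, and it is also within $\delta$ of $u^k(\mathbf b)$. By (5.3), this event has probability at most $\epsilon$. Adding (5.2) completes the proof. ∎

## 6. Proof of the Main Results

### 6.1. Proof of Theorem 2.3

*Part 1.* Suppose $\mathbb P(S(\mathbf a))>\eta$ for every code. Choose an integer $r>2/\eta$, and set $\gamma=\eta/2$ and $\epsilon=\eta/(6r)$. Start with the window of all codes, for which $H\equiv1$, and with $D=\emptyset$.

Apply Lemma 5.2 repeatedly, each time replacing $W$ by $W'$ and $D$ by $D\cup E$. After $h<r$ applications, every code in the current window satisfies
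$$
\mathbb P(S(\mathbf a)\cap D)\le3h\epsilon\le\eta/2.
$$
Thus $\mathbb P(S(\mathbf a)\setminus D)>\gamma$, and the lemma applies again. We obtain $r$ disjoint events, each of probability at least $\eta/2$. This is impossible.

*Part 2.* We build a code of constant functions. We maintain a prefix with maximum $\alpha$ and a strict upper bound $\beta>\alpha$ for all later terms. Initially, $(\alpha,\beta)=(0,1)$.

At stage $h$, choose $2^h$ disjoint intervals $[c-\delta,c+2\delta]\subset(\alpha,\beta)$, with rational $c$ and a common $\delta>0$. Choose $k_h\ge h$ with $h\rho_{k_h}\le\delta$. Let $\mathbf b$ be the current prefix followed by zeros. One of the intervals contains the estimate $\hat\varphi^{k_h}$ for $\mathbf b$ with probability at most $2^{-h}$.

By Lemma 4.2, after appending enough zeros, this probability is at most $2^{1-h}$ for every continuation. Append the corresponding constant $c$, and replace $(\alpha,\beta)$ by $(c,c+\delta)$.

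For the limiting code, $\varphi^*$ lies in the interval $[c,c+\delta]$ of every stage. Consequently,
$$
\mathbb P\big(|\hat\varphi^{k_h}-\varphi^*|\le h\rho_{k_h}\big)\le2^{1-h}.
$$
The Borel–Cantelli lemma gives the assertion.

*Part 3.* Enumerate the rationals in $[0,1]$ as $q_1,q_2,\dots$. At stage $h$, choose a rational $c\in[1-1/h,1)$ that bounds the current prefix from above on $[0,1]$. Append the two functions $c\pm\frac{1-c}{2}(u-q_h)$.

If this prefix is followed by zeros, the unique minimizer is $q_h$. By hypothesis, there is then $k_h\ge h$ with
$$
\mathbb P\big(|u^{k_h}-q_h|>1/h\big)\le2^{-h}.
$$
Append enough zeros that Lemma 4.2 bounds this probability by $2^{1-h}$ for every continuation.

The limiting code has $F_{\mathbf a}\equiv1$, so $X^*$ is a segment of length one. By Borel–Cantelli, $u^{k_h}-q_h\to0$ almost surely. Since also $d_{X^*}(x^k)\to0$, every solution is a cluster point. ∎

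### 6.2. Proof of Theorem 2.4

*Part 1.* Let $X=\operatorname{dom}\Psi$ and $d=\min\{n,2\}$. In iteration $k$, the method builds $\Psi_k$ and evaluates $\Psi$ on a finite set $Y_k$. For $\mathcal C_1$ and $\mathcal S_2$, take $Y_k=Z_k$. For $\mathcal P_3$, also include the orthogonal projections of $Z_k$ onto all planes
$$
\{x:\langle z-p_i(z),\,x-p_i(z)\rangle=0\},\qquad i\in\mathcal N,\quad z\in Z_k,\quad z\ne p_i(z). \tag{6.1}
$$
Let $\bar v_k=\min_{Y_k}\Psi$. Let $\alpha_k$ be the largest area of a triangle in $\operatorname{dom}\Psi_k$, which is zero if $n=1$. The method outputs (4.1) with $h_k=k$ and
$$
\delta_k=2^{-k}+\begin{cases}\bar v_k-\underline v_k&\text{if }Y_k\cap X\text{ contains }d+1\text{ affinely independent points},\\ \alpha_k&\text{otherwise.}\end{cases}
$$

*Case 1: $\dim X\ge d$.* We claim that $\bigcup_kY_k$ contains a dense subset of $\operatorname{aff}X$. This is clear if $\dim X=n$. The only other possibility is the class $\mathcal P_3$ with $\dim X=2$.

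In that case, take $\bar x\in\operatorname{ri}X$ and a unit normal $e$ to $\operatorname{aff}X$. Suppose every $\operatorname{dom}\phi_i$ contained a point with $\langle e,x-\bar x\rangle>0$. Each would then contain a pyramid over $X$, and hence $\bar x+se$ for all small $s>0$. This contradicts $\bar x+se\notin X$.

Thus some $\operatorname{dom}\phi_i$ lies in $\{\langle e,x-\bar x\rangle\le0\}$. Take a grid point $z$ in the open set $\operatorname{ri}X+(0,\infty)e$. Then $p_i(z)$ is the orthogonal projection of $z$ onto $\operatorname{aff}X$. So $\operatorname{aff}X$ eventually appears in (6.1), which proves the claim.

The first rule for $\delta_k$ therefore applies for all large $k$. A convex function is continuous on the relative interior of its domain and has the same infimum there. Hence $\bar v_k\downarrow\varphi^*$. It follows that $\delta_k\to0$ and eventually $\varphi^*-\underline v_k\le\delta_k$. Lemma 4.4 gives convergence.

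*Case 2: $\dim X<d$.* The second rule always applies. We have $\alpha_k\to0$, trivially if $n=1$ and by Lemma 4.3 otherwise. If the solution is unique, Lemma 4.4 applies.

Otherwise $n\ge2$, the $\phi_i$ are indicators, and $X$ is a segment of length $\ell>0$. Let $\bar x$ be the midpoint of two distinct solutions. Then $y=\sum_i\nabla f_i(\bar x)$ is orthogonal to this segment. Every $x\in\operatorname{dom}\Psi_k$ forms a triangle of area at most $\alpha_k$ with the endpoints of $X$. Hence $d_{\operatorname{aff}X}(x)\le2\alpha_k/\ell$.

Take $z\in Z_k$ within $\sqrt n\,2^{-k}$ of $\bar x$. By nonexpansiveness, each $p_i(z)$ is within the same distance of $\bar x$. The linearizations at these points and the Lipschitz continuity of $\nabla f_i$ give, uniformly on $\operatorname{dom}\Psi_k$,
$$
\Psi_k(x)\ge\varphi^*+\langle y,x-\bar x\rangle-\mathcal O(2^{-k})\ge\varphi^*-\frac{2\|y\|}{\ell}\,\alpha_k-\mathcal O(2^{-k}).
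$$
Thus $\varphi^*-\underline v_k=\mathcal O(\delta_k)$, and Lemma 4.4 applies again.

*Part 2.* Let $U_{h,k}$ be the minimum of $P_k$ over the tuples $[p_i(z_i)]_{i\in\mathcal N}$ with all $z_i\in Z_h$. The value of $P_k$ at such a tuple is continuous in the $z_i$. As the $z_i$ range over $\mathbb R^n$, these tuples cover $\operatorname{ri}\operatorname{dom}P_k$. Therefore,
$$
\lim_{h\to\infty}U_{h,k}=\min P_k\le\varphi^*=\lim_{h\to\infty}\underline v_h.
$$
With finitely many queries, the method can thus find $h_k\ge k$ with $U_{h_k,k}\le\underline v_{h_k}+1/k$. Since $U_{h_k,k}\ge\varphi^*-\Delta(k)$, we obtain
$$
\varphi^*-\underline v_{h_k}\le\Delta(k)+1/k.
$$
Both assertions follow from Lemma 4.4 with $\delta_k=\omega_k+1/k$.

*Part 3.* A *rational slice* is an affine subspace obtained by fixing some coordinates, possibly none, at rational values. There are countably many. The method draws one from a distribution that gives each positive probability. It then outputs (4.1) restricted to that slice, with $h_k=k$ and $\delta_k=1/k$. If the restricted model is infeasible, it outputs $0$.

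Let $s=\dim X^*$. Some $s$ coordinates parametrize $\operatorname{aff}X^*$ bijectively, and the image of $X^*$ in these coordinates has nonempty interior. Hence some rational slice meets $X^*$ in exactly one point. On that slice, the proof of Lemma 4.4 shows that every cluster point of the outputs is this point. ∎

## 7. An Explicit Example for D-APDB0

Theorem 2.3(a) shows that no method in our model attains the suboptimality rate or the iterate convergence asserted in [14, Theorem 2.7] under the hypotheses stated there. For D-APDB0 itself, the consensus rate also fails, already on the line.

**Proposition 7.1.** *Let $n=1$, $N=2$ and $f_1=f_2=0$. Let $\phi_1(x)=-2\sqrt x$ with domain $[0,1]$, and let $\phi_2$ be the indicator of $\{0\}$. For all admissible parameters and initial points, the ergodic iterates of D-APDB0 satisfy*
$$
\|A\bar{\mathbf x}^K\|=\Omega(K^{-2/3}),\qquad \Big|\sum_i\varphi_i(\bar x_i^K)-\varphi^*\Big|=\Omega(K^{-1/3}).
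$$

*Proof.* Since $f_i=0$, the test in [14, Algorithm 2] always succeeds. The step sizes $\tau=\bar\tau_1$ and $\gamma$ are therefore constant, and the averages are uniform. Moreover, $x_2^k=0$ for all $k$.

Write $x^k=x_1^k\in[0,1]$ and $\Sigma_k=\sum_{h=0}^{k-1}x^h$. With $s^{-1}=s^0=0$ and $x^{-1}=x^0$, the updates are
$$
s^{k+1}=s^k+\gamma(2x^k-x^{k-1}),\qquad x^{k+1}=\operatorname{prox}_{\tau\phi_1}\big(x^k-\tau(2s^k-s^{k-1})\big).
$$
Summing gives $s^k=\gamma(\Sigma_k+x^{k-1}-x^0)$, so $2s^k-s^{k-1}\le\gamma(\Sigma_k+3)$.

We have $x^{k+1}>0$, since $\partial\phi_1(0)=\emptyset$. If $x^{k+1}<1$, optimality gives
$$
(x^{k+1})^{-1/2}=\frac{x^{k+1}-x^k}{\tau}+2s^k-s^{k-1}\le\frac1\tau+\gamma(\Sigma_k+3).
$$
In all cases, $x^{k+1}\ge(c+\gamma\Sigma_k)^{-2}$ with $c=1+1/\tau+3\gamma$. Hence $\Sigma_K(c+\gamma\Sigma_K)^2\ge K-1$, so $\Sigma_K=\Omega(K^{1/3})$. Since $\varphi^*=0$, the two errors equal $\Sigma_K/K$ and $2\sqrt{\Sigma_K/K}$. ∎

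## 8. Conclusion

For feasible instances of (1.1) with compact domains, we determined how far the multiplier hypothesis behind iterate convergence can be relaxed. It can be replaced by any prescribed decay rate of the penalty gap, however slow. In the oracle model of Definition 2.1, it can be dropped only in dimension 1 for general composite terms, up to dimension 2 for smooth objectives with functional constraints, and up to dimension 3 for smooth objectives over sets given by projections.

These results do not contradict the guarantees of [14] when both $\theta^*$ and $\lambda^*$ exist. They show that [14, Theorem 2.7] needs an additional hypothesis, and that changing the algorithm within this oracle model cannot remove that need.
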